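# Sample thresholds for annealed Langevin dynamics in compositional simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional simulation-based inference samples the posterior given $n$ observations by running annealed Langevin dynamics on a sum of single-observation diffusion scores. Existing tuning guarantees assume strong log-concavity, under which Langevin dynamics converges without annealing. We study what the annealing achieves on a standard family of hard, non-log-concave problems: single-index models in dimension $d$ with generative exponent $k\ge3$. The composite score of Geffner et al. (2023) has a threshold at $n=d^{\gamma_k}$, where $\gamma_k=(k^2-2)/(2k-2)$. Above it, an explicit schedule started from the prior samples the posterior in total variation in $\tilde O(d)$ steps. Below it, every bridging density has a well that traps Langevin dynamics for a stretched-exponential time. Tempering the exact likelihood leaves such a well at every temperature up to the much larger size $d^{k-1}$. We also propose guided bridging densities, built from the same scores, which succeed above $d^{k/2}$, the conjectured limit for all efficient algorithms. The guarantees hold for learned scores with inverse-polynomial training error.

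## 1 Introduction

Simulation-based inference (SBI) learns posterior distributions from simulated pairs $(\theta,x)$. Compositional methods train one diffusion model on single observations and reuse it for a data set $x_{1:n}$ of any size (Geffner et al., 2023; Linhart et al., 2024). Let $\lambda_t$ and $p_t(\cdot\mid x)$ be the diffused prior and the diffused single-observation posterior. We consider the composite scores

$$s_t^\beta(z)=\nabla\log\lambda_t(z)+\beta\sum_{i=1}^n\big(\nabla\log p_t(z\mid x_i)-\nabla\log\lambda_t(z)\big),\tag{1}$$

and write $\pi_t^\beta$ for the bridging density with this score. The weight $\beta=1$ gives Geffner's score, and $\pi_0^1$ is the target posterior. Taking $t=0$ and $\beta\le1$ gives classical likelihood tempering. We call the scores with $\beta>1$ *guided*, after Ho and Salimans (2022). At each of a sequence of levels, annealed Langevin dynamics runs the unadjusted Langevin algorithm (ULA),

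$$z_{j+1}=z_j+h\,s_t^\beta(z_j)+\sqrt{2h}\,\zeta_j,\qquad \zeta_j\sim\mathcal N(0,I_d).\tag{2}$$

Touron et al. (2026) derived tuning rules with Wasserstein guarantees for this algorithm when all bridging densities are smooth and strongly log-concave. They ask for guarantees beyond that class, and suggest designing better bridging densities. Within their class, ULA on the target alone already converges quickly. It therefore remains to explain what the diffused scores contribute, and whether they solve problems on which the exact likelihood gets stuck.

Single-index models are a natural test, because their difficulty is described by one integer, the generative exponent $k$. About $d$ observations identify the parameter. Statistical query and low-degree lower bounds indicate that efficient algorithms need $d^{k/2}$ (Damian et al., 2024; see also Diakonikolas et al., 2017). Standard gradient methods on an unsmoothed loss meet a barrier at $d^{k-1}$ or later (Ben Arous et al., 2020, 2021).

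Smoothing the landscape is known to remove this barrier for estimation, both in tensor PCA (Anandkumar et al., 2017; Biroli et al., 2020) and in single-index models (Damian et al., 2023; Chen et al., 2025). Averaging the iterates has a similar effect (Wei et al., 2026; Das and Schramm, 2026). Such estimators could initialize a local sampler, but they are designed for these models. Our starting point is that the generic rule (1) smooths each likelihood factor by itself. With $\beta=1$, however, the smoothed signal must also overcome the prior. This competition produces a third exponent, which to our knowledge is new.

**Contributions.**

**(i) A sampling guarantee without log-concavity (Section 3).** For $n=d^\gamma$ with $\gamma>\gamma_k=(k^2-2)/(2k-2)$, annealed Langevin dynamics with Geffner's score samples the posterior from a cold start (Theorem 1). With guided scores, $\gamma>k/2$ suffices.

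**(ii) A matching obstruction (Section 4).** For $\gamma<\gamma_k$, every bridging density with $\beta\le1$ has a deep well around the uninformed directions. For likelihood tempering, the well persists for all $\gamma<k-1$ (Theorem 2).

**(iii) Learned scores (Section 5).** The guarantee needs only a bound on the score error under the training distribution (Proposition 3).

## 2 Composite scores in single-index models

We write $\hat\theta=\theta/|\theta|$, and $g$ denotes a standard normal variable with density $\varphi$. The prior is $\lambda=\mathcal N(0,I_d)$. An observation $x=(y,a)\in\mathcal Y\times\mathbb R^d$ has law

$$p(dx\mid\theta)=L(y,a\cdot\hat\theta)\,\mathsf P_0(dx),\qquad \mathsf P_0=\nu\otimes\mathcal N(0,I_d).$$

The function $L$ and the probability measure $\nu$ do not depend on $d$. Derivatives of $L$ are taken in its second argument. This family includes single-index regression and, when $\mathcal Y$ is a point, non-Gaussian component analysis.

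**Assumption 1.** We have $\inf L>0$ and $\mathbb E L(y,g)=1$ for all $y$, and each derivative $L^{(j)}$, $j\ge0$, is bounded. With $c_j=\frac1{j!}\int(\mathbb E L^{(j)}(y,g))^2\nu(dy)$, the *generative exponent* $k=\min\{j\ge1:c_j>0\}$ satisfies $3\le k<\infty$. If $k$ is even, then $L(y,\cdot)$ is even.

Every $k\ge3$ occurs. Take uniform labels $y=\pm1$ and $L=1+y\chi^{(k)}/\varphi$, where $\chi$ is a small even bump function. The last condition of the assumption is used only to settle the sign of $\theta$.

**Conventions.** Throughout, $d\to\infty$ and $n=\lceil d^\gamma\rceil$ with $\gamma>1$ fixed. We put $N=nd^{-k/2}$. The observations are independent with law $\mathsf P_\star=p(\cdot\mid\theta^\star)$. We write $u_\star=\hat\theta^\star$, and $\Pi$ for the projection onto $u_\star^\perp$. Constants $c,C>0$ depend only on the model and on the fixed exponents, and may change from line to line. "With high probability" means with probability at least $1-d^{-c}$ for large $d$.

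**Diffusion setting.** We use the variance-preserving kernel $\mathcal N(\sqrt{\alpha_t}\,\theta,v_tI_d)$, where $v_t=1-\alpha_t$ and $\alpha_t$ decreases continuously from $1$ to $0$. Then $\lambda_t=\lambda$. Put $\sigma_t^2=\alpha_t/v_t$. Given $\theta_t=z$, the parameter is distributed as $\sqrt{v_t}(\sigma_tz+\xi)$ with $\xi\sim\mathcal N(0,I_d)$. Hence

$$\pi_t^\beta(z)\propto e^{-|z|^2/2+\beta H(\sigma_tz)},\qquad H(b)=\sum_{i=1}^n\log L_b(x_i),\qquad L_b(x)=\mathbb E_\xi\,L\Big(y,\frac{a\cdot(b+\xi)}{|b+\xi|}\Big).\tag{3}$$

At $t=0$, the term $H(\sigma_tz)$ becomes the log-likelihood $H_\infty(z)=\sum_i\log L(y_i,a_i\cdot\hat z)$.

The next lemma splits the composite score into signal and sampling noise. Write $\sigma=\sigma_t$ and set

$$\kappa=\beta\sigma^2N,\qquad \Gamma=(\sigma^2\sqrt d)^{k-2},\qquad \psi(q)=\frac{kc_k}{\sigma}\,\mathbb E(\sigma q+g)^{k-1},\qquad \mathcal B=\{|z|\le\sqrt d\log d\}.$$

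Let $\mathcal G$ be the $\sigma$-field generated by $(y_i,\Pi a_i)_{i\le n}$.

**Lemma 1 (Signal and noise).** *Suppose that*

$$\sigma^2\ge d^{-1/2},\qquad \Gamma/N\le d^{-c},\qquad \Gamma\sigma^2\le d^{-c}.\tag{4}$$

*Then $s_t^\beta(z)=-z+\kappa(F(z)+G(z))$ with $F$ deterministic, and the following hold for some $\epsilon=d^{-c'}$, $c'>0$.*

*(a) On $\mathcal B$, $|F(z)-\psi(z\cdot u_\star)u_\star|\le\epsilon\,(1+|\psi(z\cdot u_\star)|)$.*

*(b) With high probability, $G$ is $\epsilon$-Lipschitz and $|G|\le\epsilon\sqrt d$ on $\mathcal B$.*

*(c) Let $\bar G(w)=\Pi\,\mathbb E[G(w)\mid\mathcal G]$. With high probability, $\mathbb E[\,|G(w)-\bar G(w)|^2\mid\mathcal G]\le\epsilon^2$ for all $w\in\mathcal B\cap u_\star^\perp$.*

The proof is in Appendix A.2.

Informally, three forces act on $z\cdot u_\star$. The signal pushes it outwards at rate $\beta\sigma^2N$. The prior pulls it back at rate $1$. The sampling noise has curvature $\beta\sigma^k\sqrt{n/d}$. The signal beats the prior only if $\sigma$ is large enough, and beats the noise only if $\sigma$ is small enough. The two requirements are compatible when $n^{k-1}\beta^{k-2}\gg d^{(k^2-2)/2}$.

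## 3 Decision rule and sampling guarantee

For a guidance exponent $\omega\in[0,\frac12]$, define

$$\gamma_k(\omega)=\frac k2+\frac{k-2}{k-1}\Big(\frac12-\omega\Big),\qquad\text{so that}\qquad \gamma_k(0)=\gamma_k=\frac{k^2-2}{2k-2},\quad \gamma_k(\tfrac12)=\frac k2.$$

For $\gamma>\gamma_k(\omega)$ we use two levels. Each step uses all $n$ observations.

**Level $t_1$.** Choose

$$\beta=d^\omega,\qquad \sigma_{t_1}^2=d^{-\varsigma},\qquad \varsigma=\min\Big\{\frac12,\ \frac{k-2+2\omega}{2k-2}+\frac{\gamma-\gamma_k(\omega)}2\Big\},\qquad h=\frac1\kappa.$$

Draw $z_0\sim\lambda$ and run (2) until the chain leaves $\mathcal B$, for at most $J=\lceil\log^2d/(h\kappa)\rceil$ steps. Let $e$ be the direction of the last iterate.

**Level $t_0=0$.** Under the posterior, $|\theta|$ has the $\chi_d$ law and is independent of $\hat\theta$. We therefore run ULA on the direction, parametrized as $(e+v)/|e+v|$ with $v\in e^\perp$. In this chart the posterior has potential

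$$V(v)=-H_\infty(e+v)+\tfrac d2\log(1+|v|^2),$$

and $\nabla H_\infty(\theta)=s_0^1(\theta)+\theta$ is supplied by the composite score. Starting at $v=0$, take $J_0=\lceil d\log^3d\rceil$ steps of size $h_0=1/(nd\log d)$. Return the final direction times an independent $\chi_d$ radius.

**Proposition 1 (Escape from the prior).** *Assume (4) and $\kappa\ge d^c$, and let $0<h\le1/\kappa$. With high probability, the chain (2) started from the prior leaves $\mathcal B$ within $C\log d/(h\kappa)$ steps. Its direction is then within $C/\log d$ of $u_\star$ if $k$ is odd, and of one of $\pm u_\star$ if $k$ is even.*

Since $h$ may be arbitrarily small, the escape is not an effect of the discretization.

**Proposition 2 (Final level).** *With high probability, the following holds uniformly over unit vectors $e$ within $C/\log d$ of $u_\star$. The output of level $t_0$ is within $o(1)$ in total variation of the posterior conditioned on $\{\theta\cdot u_\star>0\}$. This set has posterior mass $1-o(1)$ for odd $k$, and $1/2$ for even $k$.*

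**Theorem 1 (Sampling above the threshold).** *Under Assumption 1, let $\omega\in[0,\frac12]$ and $\gamma>\gamma_k(\omega)$. The rule above uses $O(d\log^3d)$ evaluations of the composite score, and its output $\theta^{\rm out}$ satisfies*

$$\mathbb E\ \mathrm{TV}\big(\mathcal L(\theta^{\rm out}\mid x_{1:n}),\ p(\cdot\mid x_{1:n})\big)\longrightarrow0.$$

*In particular, Geffner's score succeeds for every $\gamma>\gamma_k$, and the guided score with $\beta=\sqrt d$ succeeds for every $\gamma>k/2$.*

The three results are proved in Appendices A.3 to A.5. For $\omega=\frac12$ the rule reads $\alpha_{t_1}\approx d^{-1/2}$ and $\beta\approx1/\alpha_{t_1}$. This level and this weight depend neither on the model nor on $n$, and require no retraining.

## 4 Comparison of bridging densities below the threshold

The algorithm starts among directions that are nearly orthogonal to $u_\star$. Below $\gamma_k$, this region contains a deep well at every annealing level.

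**Theorem 2 (Wells below the threshold).** *Under Assumption 1, consider either of the following cases.*

*(a) $\gamma<\gamma_k$, $t\in(0,1)$ and $\beta\in[0,1]$.*

*(b) $\gamma<k-1$, $t=0$ and $\beta\in[0,1]$.*

*The values $t$ and $\beta$ may depend on $d$, and the constants do not depend on them. There are sets $W_1\subset W_2\subset\{|\hat z\cdot u_\star|\le d^{-1/4}\}$, independent of the data, such that $\lambda(W_1)\ge1-e^{-d^c}$ and, with high probability,*

$$\pi_t^\beta(W_2\setminus W_1)\le e^{-d^c}\,\pi_t^\beta(W_1).$$

*Moreover, with high probability over the data, the Langevin diffusion for $\pi_t^\beta$ started from $\pi_t^\beta(\cdot\mid W_1)$ stays in $W_2$ until time $\tau$ with probability at least $1-e^{-d^c}$. Here $\tau=v_te^{d^c}$ in case (a) and $\tau=e^{d^c}$ in case (b).*

The proof is in Appendix A.6.

This is the notion of obstruction used by Ben Arous et al. (2020), who treat Gaussian landscapes at a fixed effective temperature. Our landscapes are not Gaussian, and their effective temperature can be polynomially small in $d$. Entropy alone then no longer accounts for the well. We bound the Gaussian width of a large sample from the bridging density instead.

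The three exponents compare as follows.

| $k$ | Tempering: wells below | Geffner: wells below, sampling above | Guided: sampling above |
|---|---|---|---|
| 3 | 2 | 7/4 | 3/2 |
| 4 | 3 | 7/3 | 2 |
| 6 | 5 | 17/5 | 3 |
| general | $k-1$ | $\frac{k+1}2-\frac1{2(k-1)}$ | $k/2$ |

Geffner's score is therefore always within a factor $\sqrt d$ of the conjectured optimal sample size. Its advantage over tempering is a power of $d$ that grows with $k$.

## 5 Learned scores

Let $s_\phi$ be a network such that, for all $t\in[0,1]$,

$$\mathbb E\,|s_\phi(\theta_t,x,t)-\nabla\log p_t(\theta_t\mid x)|^2\le\epsilon_{\rm DSM}^2.\tag{5}$$

The expectation is under the training law of one simulation. The iterates of level $t_1$ reach radii that are atypical under this law, so we rescale each query. By (3),

$$\nabla_b\log L_b(x)=\frac{\nabla\log p_{t'}(z'\mid x)+z'}{\sigma_{t'}}\qquad\text{whenever }\sigma_{t'}z'=b.$$

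At each step we draw $r\sim\chi_d$ and call the network at $z'=r\hat b$ and $\sigma_{t'}=|b|/r$. At level $t_0$ we call it at $r\hat\theta$, and use that $\nabla H_\infty$ is homogeneous of degree $-1$.

**Proposition 3 (Training error suffices).** *There is $C$ such that, if (5) holds with $\epsilon_{\rm DSM}\le d^{-C}$, then Theorem 1 holds for this implementation, on average over $\theta^\star\sim\lambda$.*

The proof is in Appendix A.7. No assumption is made on the error along the Langevin iterates.

## 6 Conclusion

Composite diffusion scores let Langevin dynamics sample posteriors at sample sizes where every tempered posterior has a deep well. In single-index models, Geffner's bridging densities do so above the exponent $(k^2-2)/(2k-2)$, and have such wells below it. Giving the observations more weight at high noise lowers the exponent to $k/2$.

Theorem 2 starts the dynamics from equilibrium inside the well. It does not exclude every out-of-equilibrium schedule started from the prior. We have not proved a matching obstruction for $0<\omega<\frac12$, and we have not analysed the matrix-weighted score of Linhart et al. (2024). Multi-index models and structured priors also remain open.

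## A Theoretical results

### A.1 Notation and auxiliary estimates

We use three published results.

**(P)** (Pisier, 1986.) If $Y$ is a smooth Hilbert-valued function of a standard Gaussian vector and $p\ge2$, then $\|Y-\mathbb EY\|_p\le C\sqrt p\,\big\||\nabla Y|_{\rm HS}\big\|_p$.

**(T)** (Talagrand's comparison; Vershynin, 2018, Section 8.6.) Let $X$ and $Y$ be centred processes on a finite set, with $X$ Gaussian and $\|Y_l-Y_{l'}\|_{\psi_2}\le C\|X_l-X_{l'}\|_2$. Then $\mathbb E\max Y\le C'\,\mathbb E\max X$.

**(VW)** (Vempala and Wibisono, 2019.) If $mI\preceq\nabla^2V\preceq MI$ on $\mathbb R^d$ and $h\le m/(4M^2)$, the Kullback–Leibler divergence of the $j$-th ULA iterate from the target satisfies $\mathrm{KL}_j\le e^{-mhj}\mathrm{KL}_0+8hdM^2/m$.

We write $X=\mathcal O(A)$ if $\|X\|_p\le C_pA$ for every fixed $p$ and all large $d$, uniformly in the parameters. Since $\mathsf P_\star\le C\mathsf P_0$, moment and Orlicz bounds pass from $\mathsf P_0$ to $\mathsf P_\star$. We often suppress $y$.

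Brackets $\langle\cdot\rangle$ denote expectation over $\xi$ in (3). Put

$$R=|b+\xi|,\quad U=\frac{b+\xi}R,\quad S=a\cdot U,\quad m=U\cdot u_\star,\quad s=a\cdot u_\star,\quad \mu=\frac{1+|b\cdot u_\star|}{\sqrt{d+|b|^2}}.$$

Let $\ell_b=\log L_b$ and $r_b=\ell_b-(L_b-1)$. For a unit vector $v$, $\partial_v$ differentiates in $b$ along $v$. The symbol $\partial_s$ differentiates in $a$ along $u_\star$.

Let $\varrho\in[d^{-1/4},1]$ satisfy $\varrho\ge\min(1,|b|/\sqrt d)$, and let $\tilde U$ be an independent copy of $U$. Gaussian and inverse chi-square moments give

$$\sqrt{d+|b|^2}/R=\mathcal O(1),\qquad U\cdot v=\mathcal O(\varrho),\qquad U\cdot\tilde U=\mathcal O(\varrho^2),\qquad m=\mathcal O(\mu).\tag{6}$$

Say that a function has *rank* $r$ if it is orthogonal, under the Gaussian measure, to all polynomials of degree less than $r$. Equivalently, its derivatives of order less than $r$ have mean zero. For $\nu$-almost every $y$, the function $f=L-1$ has rank $k$. Differentiating, or multiplying by the variable, lowers the rank by at most one.

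**Lemma 2 (Averaging).** *Let $f_0:\mathbb R^2\to\mathbb R$ have rank $r$ and polynomially bounded derivatives of all orders. Let $w(\xi)=\mathcal O(1)$, and let $a,a'$ be independent standard Gaussian vectors. Then $Y=\langle w f_0(a\cdot U,a'\cdot U)\rangle=\mathcal O(\varrho^r)$. If $f_0$ is bounded and $r\ge1$, then $\|Y\|_{\psi_2}\le C\varrho$.*

*Proof.* We may assume $r\ge0$. The tensor $\nabla^jY$ consists of blocks $\langle w\,(\partial^\alpha f_0)\,U^{\otimes j}\rangle$ with $|\alpha|=j$. These are centred for $j<r$. Applying (P) $r$ times gives $\|Y\|_p\le(C\sqrt p)^r\||\nabla^rY|_{\rm HS}\|_p$.

The squared norm of a block is an average over two copies of $\xi$ containing the factor $(U\cdot\tilde U)^r$. By Hölder's inequality and (6), it is at most $C\varrho^{2r}Z^C$, where

$$Z=1+\varrho|a\cdot\hat b|+\varrho|a'\cdot\hat b|+(|a|+|a'|)/\sqrt d.$$

Since $\|Z\|_p\le C(1+\sqrt p\varrho)$, we get $\|Y\|_p\le C(\sqrt p\varrho)^r(1+\sqrt p\varrho)^C$. For the last claim, use this bound when $\sqrt p\varrho\le1$, and $|Y|\le C$ otherwise. ∎

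**Lemma 3 (Derivatives).** *Let $|b|\le\varrho\sqrt d$, $0\le i\le2$ and $0\le j\le k$. Then*

$$\partial_v^i\ell_b=\mathcal O(\varrho^{k-i}d^{-i/2}),\qquad \partial_v\partial_s^j\ell_b=\mathcal O\Big(\frac{\varrho^{k-j}\mu^j}{\sqrt d}\Big(\frac1\varrho+\frac{|v\cdot u_\star|}\mu\Big)\Big).\tag{7}$$

*The same bounds hold for $r_b$ with an extra factor $\varrho^k$. Moreover,*

$$\|\partial_v^2\ell_b\|_{\psi_1}\le C/d,\qquad |\partial_v\partial_s^j\ell_b|\le C\mu^j(1+|a|/\sqrt d),\qquad |\partial_s^j\ell_b|\le C\mu^j.\tag{8}$$

*The last bound holds for every $b$.*

*Proof.* We have $\partial_s^j(L_b-1)=\langle f^{(j)}(S)m^j\rangle$ and

$$\partial_vS=\frac{a\cdot v-S\,U\cdot v}R,\qquad \partial_vm=\frac{u_\star\cdot v-m\,U\cdot v}R,\qquad \partial_v^2S=\frac{3S(U\cdot v)^2-S-2(a\cdot v)(U\cdot v)}{R^2}.$$

Expand the derivatives, take the factors $a\cdot v=\mathcal O(1)$ out of the brackets, and apply Lemma 2 and (6) to each term. For example, the term $\langle S^2f''(S)(U\cdot v)^2/R^2\rangle$ is $\mathcal O(\varrho^{k-4}\varrho^2/d)$. This gives (7) with $L_b-1$ in place of $\ell_b$, as well as $\partial_s^j(L_b-1)=\mathcal O(\varrho^{k-j}\mu^j)$.

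Since $c\le L_b\le C$, a derivative of $\ell_b$ is a sum of products of derivatives of $L_b$ with bounded coefficients. Each factor after the first contributes an extra $\varrho^k$. For $r_b$, the term with a single factor has coefficient $1/L_b-1=\mathcal O(\varrho^k)$. This proves (7) and its analogue for $r_b$.

The same formulas give $|\partial_v^2\ell_b|\le C\langle R^{-2}(1+(a\cdot v)^2+S^2)\rangle$. For fixed $\xi$, the variable $S$ is standard normal, so the first bound in (8) follows. The other two follow from $|\partial_vS|\le|a|/R$ and $|\partial_vm|\le1/R$. ∎

**Lemma 4 (Moment matching).** *If $A$ has polynomially bounded derivatives up to order $k$, then*

$$\Big|\int A\,(L-1)\varphi\,ds\Big|\le C\int|A^{(k)}|\,\varphi\,ds.$$

*Proof.* Let $\Omega(s)=\int_s^\infty\frac{(s'-s)^{k-1}}{(k-1)!}(L(s')-1)\varphi(s')ds'$. For $s\ge0$, the inequality $\varphi(s+u)\le\varphi(s)e^{-u^2/2}$, $u\ge0$, gives $|\Omega(s)|\le C\varphi(s)$. As $L-1$ has rank $k$, the same integrand has integral $-\Omega(s)$ over $(-\infty,s)$. This gives the bound for $s\le0$. Finally $(-1)^k\Omega^{(k)}=(L-1)\varphi$, and we integrate by parts $k$ times. ∎

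**Lemma 5 (Uniform deviations).** *Let $\vartheta$ range over a subset of a ball of radius $d^C$ in dimension at most $Cd$. Let $X(\vartheta)$ be a random function whose Lipschitz constant has mean at most $d^C$. Suppose $X(\vartheta)=\mathcal O(A)$ with $A\ge d^{-C}$, and $\|X(\vartheta)\|_{\psi_1}\le B$. Then independent copies satisfy*

$$\mathbb E\sup_\vartheta\Big|\sum_{i\le n}\big(X_i(\vartheta)-\mathbb EX(\vartheta)\big)\Big|\le d^{o(1)}\big(A\sqrt{nd}+Bd\big).$$

*Proof.* It suffices to take the maximum over a net of size $e^{Cd\log d}$. Fix $\delta>0$ and put $X''=X\mathbf 1\{|X|>d^\delta A\}$. By Hoeffding's inequality, $X-X''$ contributes at most $Cd^\delta A\sqrt{nd\log d}$.

For large $d$ we have $\mathbb P(X''\ne0)\le n^{-2}$. Cauchy–Schwarz then gives $\mathbb Ee^{|X''|/2B}\le1+2/n$. Hence $n\mathbb E|X''|\le4B$ and $\mathbb E\exp(\sum_i|X_i''|/2B)\le e^2$. So $X''$ contributes at most $CBd\log d$. ∎

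In all applications below, the Lipschitz condition follows from the boundedness of the derivatives of $L$. The region $|b|\ge\sqrt d$ is parametrized by $(\hat b,1/|b|)$. Level $t=0$ is the case $1/|b|=0$, in which $U=\hat b$.

### A.2 Proof of Lemma 1

Take $b=\sigma z$ and $\varrho=\sigma\log d$. By (4), $\varrho\le d^{-c}$ and $N\ge d^c$. With $L_\star=L(y,s)$, define

$$F(z)=\frac{d^{k/2}}\sigma\nabla_b\mathbb E_0[(L_\star-1)\ell_b],\qquad G(z)=\frac{\nabla H(b)-\mathbb E_\star\nabla H(b)}{\sigma N}+\frac{d^{k/2}}\sigma\nabla_b\mathbb E_0\ell_b.$$

Then $\kappa(F+G)=\beta\sigma\nabla H(b)$, as required by (3).

**(a)** Let $q=z\cdot u_\star$ and $\Lambda=1+\sigma|q|$, so that $\mu\asymp\Lambda/\sqrt d\le2\varrho$. The Hermite expansion gives $\mathbb E_0[(L_\star-1)(L_b-1)]=\langle\Phi(m)\rangle$, where $\Phi(m)=\sum_{j\ge k}c_jm^j$. The gradient of this expression is $\langle\Phi'(m)(u_\star-mU)/R\rangle$.

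Since $\sum_j jc_j<\infty$, we have $\Phi'(m)=kc_km^{k-1}+O(|m|^k)$. Also $m=(\sigma q+\xi\cdot u_\star)/R$ and $\sqrt d/R=1+\mathcal O(\varrho^2)$. For the remainder $r_b$, Lemmas 3 and 4 give

$$|\partial_v\mathbb E_0[(L_\star-1)r_b]|\le C\,\mathbb E_0|\partial_v\partial_s^kr_b|\le C\varrho^k\Lambda^{k-1}d^{-k/2}.$$

Therefore

$$|F(z)-\psi(q)u_\star|\le C\sigma^{-1}\Lambda^{k-1}(\varrho^2+\mu).$$

If $\sigma|q|\le1$, then $\mu\le2\varrho^2$ and the right side is at most $C\sigma\log^2d$. Otherwise $|\psi(q)|\ge c\sigma^{-1}\Lambda^{k-1}$, and the right side is at most $C\varrho|\psi(q)|$.

**(b)** Apply Lemma 5 to $\partial_v^2\ell_b$, indexed by $(b,v)$, with $A=\varrho^{k-2}/d$ and $B=C/d$. Since $\mathbb E_0\ell_b=\mathbb E_0r_b$, Lemma 3 bounds its Hessian by $C\varrho^{2k-2}/d$. Together these give

$$\mathbb E\sup_{\mathcal B}\|\nabla G\|\le d^{o(1)}\big(\sqrt{\Gamma/N}+1/N+\Gamma\sigma^2\big).$$

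The function $\mathbb E_0\ell_b$ is radial, so $G(0)$ is centred. By (7),

$$\mathbb E|G(0)|^2\le\frac{Cn\varrho^{2k-2}}{(\sigma N)^2}\le d^{1+o(1)}\,\Gamma/N.$$

Markov's inequality and (4) prove (b).

**(c)** Let $b=\sigma w\perp u_\star$. Reflection across $u_\star^\perp$ shows that $\partial_{u_\star}\ell_b$ is odd in $s$, and that $\Pi\nabla\ell_b$ is even in $s$.

*Conditional mean.* By oddness, Lemma 4 and (8),

$$\big|\mathbb E_\star[\partial_{u_\star}\ell_b\mid y,\Pi a]\big|\le Cd^{-k/2}(1+|\Pi a|/\sqrt d).$$

The radial term of $G(w)$ is orthogonal to $u_\star$. Lemma 5 therefore gives

$$\mathbb E\sup_w\big|u_\star\cdot\mathbb E[G(w)\mid\mathcal G]\big|\le d^{o(1)}\frac{\sqrt{d/n}}\sigma\le\frac{d^{o(1)}}{\sqrt N}.$$

The last step uses $k\ge3$ and $\sigma^2\ge d^{-1/2}$.

*Conditional variance.* The conditional density of $s$ is at most $C\varphi$. Apply the Gaussian Poincaré inequality twice to the even part, whose first derivative is centred. The conditional variance of $\nabla\ell_b$ is then at most a constant times

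$$X(b)=\int\big(|\partial_{u_\star}\ell_b|^2+|\partial_s^2\Pi\nabla\ell_b|^2\big)\varphi(s)\,ds.$$

By (7) and $\varrho^4\ge1/d$,

$$X(b)=\mathcal O(\varrho^{2k-2}/d+\varrho^{2k-6}/d^2)=\mathcal O(\varrho^{2k-2}/d).$$

We also claim that $\|X(b)\|_{\psi_1}\le C\varrho^2/d$. For the second term of $X$ this follows from (8). For the first, write

$$\partial_{u_\star}L_b=s\langle L'(S)/R\rangle-\langle SL'(S)m/R\rangle.$$

The first bracket has $\psi_2$-norm at most $C\varrho/\sqrt d$ by Lemma 2. The second has $\psi_2$-norm at most $C\langle|m|/R\rangle\le C/d$. Cauchy–Schwarz in the integral over $s$ removes the factor $s$, and Jensen's inequality gives the claim.

By Lemma 5,

$$\frac{\mathbb E\sup_b\sum_iX_i(b)}{(\sigma N)^2}\le d^{o(1)}\big(\Gamma/N+N^{-2}\big).$$

The observations are independent given $\mathcal G$, so $C\sum_iX_i(b)/(\sigma N)^2$ bounds the conditional variance of $G(w)$. Markov's inequality finishes the proof. ∎

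### A.3 Proof of Proposition 1

We compare the chain with an auxiliary chain that does not see the coordinates $a_i\cdot u_\star$. Chen et al. (2019) use a related device for phase retrieval.

Let $\bar h=h\kappa\le1$, so that $\bar hJ\le2\log^2d$. Set $w_0=\Pi z_0$ and

$$w_{j+1}=(1-h)w_j+\bar h\,\bar G(w_j)+\sqrt{2h}\,\Pi\zeta_j,$$

stopped when it leaves $\mathcal B$. This chain depends only on $\mathcal G$ and on the randomness of the algorithm. Lemma 1(c) therefore applies to $e_j=G(w_j)-\bar G(w_j)$.

Enlarge $\epsilon$ to a suitable $d^{-c}\ge1/\kappa$. Note that $2hJ\le4\log^2d/\kappa$. By the inequalities of Markov and Doob, with high probability,

$$\sum_{j<J}\bar h|e_j|\le\epsilon,\qquad \max_{j\le J}\Big|\sum_{i<j}\sqrt{2h}\,\zeta_i\cdot u_\star\Big|\le\epsilon,\qquad \max_{j\le J}\Big|\sum_{i<j}\sqrt{2h}\,\zeta_i\Big|\le\epsilon\sqrt d.$$

With Lemma 1(b), this gives $|w_j|\le|w_0|+o(\sqrt d)\le2\sqrt d$ for all $j\le J$. So the auxiliary chain is never stopped.

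Put $q_j=z_j\cdot u_\star$ and

$$\delta_j=z_j-w_j-\sum_{i<j}\big(\bar he_i+\sqrt{2h}(\zeta_i\cdot u_\star)u_\star\big).$$

Then $\delta_0=q_0u_\star$ and $q_j=\delta_j\cdot u_\star+O(\epsilon)$. While $z_j\in\mathcal B$, Lemma 1 gives

$$\begin{aligned}\delta_{j+1}-\delta_j&=-h(z_j-w_j)+\bar h\big(F(z_j)+G(z_j)-G(w_j)\big)\\&=\bar h\big[\psi(q_j)u_\star+O(\epsilon)(1+|\delta_j|+|\psi(q_j)|)\big].\end{aligned}\tag{9}$$

With high probability $\sqrt\epsilon\le|q_0|\le\log d$. For even $k$ the function $\psi$ is odd, so we may assume $q_0>0$ by replacing $u_\star$ with $-u_\star$ in (9). Let $p_j=\bar h\sum_{i<j}\psi(q_i)$. We prove by induction that, up to and including the exit step,

$$\delta_j=(q_0+p_j)u_\star+O(\sqrt\epsilon\,p_j),\qquad \psi(q_j)\ge c(\sqrt\epsilon+|q_0|+p_j).\tag{10}$$

The first relation holds at $j=0$. At any step, it implies the second:

- For even $k$, we have $q_j\ge(q_0+p_j)/2$, and $\psi(q)\ge cq$ for $q\ge0$.
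- For odd $k$, we have $|q_j|\ge p_j/2-2\log d$, and $\psi(q)\ge c(\sigma^{-1}+|q|)$ for all $q$, with $\sigma^{-1}\ge d^c$.

The two relations make the error term in (9) at most $C\sqrt\epsilon\,\psi(q_j)$. For large $d$, this $C$ does not depend on the constant in the first relation. Hence the first relation holds at step $j+1$.

By (10), $p_{j+1}+\sqrt\epsilon\ge(1+c\bar h)(p_j+\sqrt\epsilon)$. The chain therefore leaves $\mathcal B$ within $C\log d/\bar h\le J$ steps. At that step $z_j=p_j(u_\star+O(\sqrt\epsilon))+O(\sqrt d)$ and $|z_j|>\sqrt d\log d$. This gives the bound on the direction. ∎

### A.4 Proof of Proposition 2

We follow the local convexification approach of Nickl and Wang (2024). Let $g,g_m$ be standard normal with correlation $m$, and put

$$\Psi(m)=\int\mathbb E[L(y,g)\log L(y,g_m)]\,\nu(dy),\qquad\text{so that}\quad \mathbb E_\star H_\infty(\theta)=n\Psi(\hat\theta\cdot u_\star).$$

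By Gaussian integration by parts, $\Psi^{(j)}$ is obtained by replacing $L$ and $\log L$ with their $j$-th derivatives. Thus $\Psi$ is smooth on $[-1,1]$, and $\mathcal I=\Psi'(1)=\int\mathbb E[L'^2/L]\,d\nu>0$. The difference $\Psi(1)-\Psi(m)$ is a Kullback–Leibler divergence. It vanishes only at $m=1$ and, when $k$ is even, at $m=-1$.

Apply Lemma 5 with $A=B=C$. With high probability, $H_\infty$ and its first two derivatives are within $o(n)$ of their means, uniformly on $1\le|\theta|\le2$. We work on this event, which does not involve $e$.

*Concentration.* A spherical cap of fixed radius has uniform measure at least $e^{-Cd}$, and $n\gg d$. The posterior of $\hat\theta$ therefore gives mass $1-o(1)$ to any fixed neighbourhood of $u_\star$ for odd $k$, and of $\{\pm u_\star\}$ for even $k$. In the even case the posterior is symmetric.

*Convexity.* At $u_\star$, the function $\theta\mapsto\Psi(\hat\theta\cdot u_\star)$ has gradient zero and Hessian $-\mathcal I\,\Pi$. Its third derivative is bounded nearby, uniformly in $d$. For a small constant $r$, it follows that

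$$|\nabla V(0)|=o(n),\qquad \|\nabla^2V(v)-n\mathcal I\,\mathrm{Id}\|\le Crn\quad\text{for }|v|\le2r.$$

Let $V_0(v)=V(0)+\nabla V(0)\cdot v+n\mathcal I|v|^2/2$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\tilde V=V_0+\chi(|v|/r)(V-V_0).$$

Then $\tilde V=V$ on $\{|v|\le r\}$. For small $r$, its Hessian lies between $n\mathcal I/2$ and $2n\mathcal I$ everywhere. Its minimizer $v^*$ has norm $o(1)$. The law $\tilde\pi\propto e^{-\tilde V}$ has second moment $O(d/n)$ about $v^*$, so it gives mass $1-o(1)$ to $\{|v|\le r\}$. By the concentration step, $\tilde\pi$ is within $o(1)$ of the conditioned posterior.

*Convergence.* Run ULA on $\tilde V$ from $0$. After one step its divergence from $\tilde\pi$ is at most $d^C$. By (VW), after $J_0$ steps it is at most $d^Ce^{-c\log^2d}+C/\log d$.

It remains to check that this chain stays in $\{|v|\le r\}$, where it agrees with ULA on $V$. Let $M_j$ be its accumulated noise. Since $dh_0J_0=o(1)$, we have $\max_j|M_j|=o(1)$ in probability. The gradient step is a contraction, so $D_j=|v_j-M_j-v^*|$ satisfies

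$$D_{j+1}\le(1-h_0n\mathcal I/2)D_j+2h_0n\mathcal I|M_j|.$$

Hence $D_j\le|v^*|+4\max_i|M_i|=o(1)$. ∎

### A.5 Proof of Theorem 1

Let $\delta=\gamma-\gamma_k(\omega)>0$ and $\varsigma_c=\frac{k-2+2\omega}{2k-2}\in[\omega,\frac12]$. Then $\varsigma_c\le\varsigma\le\varsigma_c+\delta/2$, and

$$\gamma-\tfrac k2=(k-2)(\tfrac12-\varsigma_c)+\delta=\varsigma_c-\omega+\delta.$$

The first identity gives $\Gamma/N\le d^{-\delta}$. The second gives $\kappa\ge d^{\delta/2}$. Since $\frac{k-2}{2k-2}<\varsigma\le\frac12$, the other two conditions in (4) also hold. So Proposition 1 applies.

For odd $k$, Proposition 2 concludes. For even $k$, it applies to both $u_\star$ and $-u_\star$. Given the data, the algorithm is then invariant in law under $z\mapsto-z$. Each sign is thus reached with probability $\frac12-o(1)$, which matches the posterior. ∎

### A.6 Proof of Theorem 2

Write $\pi=\pi_t^\beta$ and $b=\sigma_tz$. In case (a), set

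$$\varrho_c=(d/n)^{1/(2k)},\qquad \varrho(b)=\min\{1,\max(\varrho_c,|b|/\sqrt d)\},\qquad D=(n/d)^{1/k}.$$

Since $\gamma<(k+1)/2$, we have $\varrho_c\ge d^{-1/4+c}$. In case (b), set $\hat b=\hat z$, $\varrho(b)\equiv1$ and $D=\sqrt{n/d}$. In both cases the hypothesis on $\gamma$ says exactly that $N/D\le d^{-c}$.

Let $K=d^\delta$ with $\delta>0$ small, and put

$$\Delta=K(1+\beta D),\qquad W_r=\{z\ne0:\ \sqrt d\,\varrho(b)\,|\hat b\cdot u_\star|<rK^2\}.$$

The stated inclusion for $W_2$ holds for small $\delta$. The bound on $\lambda(W_1)$ follows from concentration on the sphere.

We first prove that there is a well when the data have law $\mathsf P_0^{\otimes n}$, and then transfer it to the true law. Under $\mathsf P_0$, rotation invariance lets us take $u_\star=\hat\zeta$, with $\zeta\sim\mathcal N(0,I_d)$ independent of everything else.

**Step 1: reduction to a Gaussian width.** Partition the space into the $O(\log d)$ nonempty shells $\Sigma=\{\varrho/2<\varrho(b)\le\varrho\}$, with $\varrho\in\{1,\frac12,\frac14,\dots\}$. Fix one, and put

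$$Q=1/\varrho,\qquad \eta=\beta\varrho^k\sqrt{n/d}.$$

We have $\beta D\le\eta Q^2$: in case (a) because $\varrho\ge\varrho_c$, and in case (b) with equality. Hence $\Delta\le K(1+\eta)Q^2$.

Given the data, draw $M=\lceil e^{3\Delta}\rceil$ independent points $b_l$ from $\pi_\Sigma=\pi(\cdot\mid\Sigma)$. We claim that, for an event $\mathcal E$ on the data of high probability,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\max_{l\le M}|\zeta\cdot\hat b_l|\big]\le CKQ.\tag{11}$$

Assume this. By Markov's inequality, with high probability no $b_l$ lies outside $W_1$. If $\pi_\Sigma(W_1^c)>1/M$, some $b_l$ would lie outside $W_1$ with conditional probability at least $1/2$. So $\pi_\Sigma(W_1^c)\le1/M$ with high probability. A union bound over the shells gives

$$\pi(W_1^c)\le e^{-3\Delta}\quad\text{with high probability under }\mathsf P_0^{\otimes n}.\tag{12}$$

If $\eta\le2^k$, then (11) follows from the bound $C\sqrt{\log M}$ on a Gaussian maximum. Assume from now on that $\eta>2^k$. In case (a) this forces $\varrho>2\varrho_c$, so $|b|\ge\varrho\sqrt d/2$ on $\Sigma$.

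**Step 2: a perturbation that preserves the law.** Perturbing the disorder to constrain near-maximizers is a familiar idea for Gaussian fields; see Eldan (2020). Here we perturb the covariates.

Let $a_i'$ be fresh standard Gaussian vectors. Let $H^\phi$ be $H$ computed from the covariates $a_i\cos\phi+a_i'\sin\phi$. It has the same law as $H$. With $\phi=Q/\sqrt d$, write

$$H^\phi(b)=H(b)+\phi X(b)+\mathrm{Rem}(b),\qquad X(b)=\sum_ia_i'\cdot\nabla_a\ell_b(x_i).$$

The summands of $\mathrm{Rem}$ are centred. The first two derivatives of $L_b$ in the angle are $\langle L'(S)S'\rangle$ and $\langle L''(S)S'^2-L'(S)S\rangle$. Here $S$ and $S'$ are the inner products of $U$ with the rotated covariate and with its derivative, which are independent standard Gaussian vectors.

Both integrands have rank $k$ on $\mathbb R^2$, because rotations preserve rank. By Lemma 2 and Taylor's formula, each summand of $\mathrm{Rem}$ is $\mathcal O(\phi^2\varrho^k)$. Its $\psi_1$-norm is at most $C\phi^2$. Lemma 5 gives

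$$\beta\,\mathbb E\sup_\Sigma|\mathrm{Rem}|\le d^{o(1)}\beta\phi^2(\varrho^k\sqrt{nd}+d)\le d^{o(1)}\eta Q^2.$$

Equality in law gives $\mathbb E\log\pi_\Sigma(e^{\beta(H^\phi-H)})=0$. Therefore $\mathbb E\log\pi_\Sigma(e^{\beta\phi X})\le d^{o(1)}\eta Q^2$. By Jensen's inequality over the points $b_l$,

$$\beta\phi\,\mathbb E\max_lX(b_l)\le\log M+\mathbb E\log\pi_\Sigma(e^{\beta\phi X})\le CK\eta Q^2.$$

Since $\beta\phi\varrho^k\sqrt n=\eta Q$, we obtain

$$\mathbb E\max_lX(b_l)\le CKQ\,\varrho^k\sqrt n.\tag{13}$$

**Step 3: the increments of $X$.** Given the data, $X$ is a centred Gaussian process. We show that with high probability, for all $b,b'\in\Sigma$,

$$\sum_i|\nabla_a\ell_b(x_i)-\nabla_a\ell_{b'}(x_i)|^2\ge cn\varrho^{2k}\sin^2\angle(b,b').\tag{14}$$

Let $\Pi_a$ be the projection onto $a^\perp$. By rotation invariance $\nabla_a\ell_b\in\mathrm{span}(a,b)$, so $\Pi_a\nabla_a\ell_b=A_b\Pi_a\hat b$ for a scalar $A_b$. The quantity $T_b=\hat b\cdot\Pi_a\nabla_a\ell_b$ satisfies $|T_b|\le|A_b|$.

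Suppose that the projection of $\hat a_i$ onto $\mathrm{span}(b,b')$ has squared norm at most $1/2$. Then the $i$-th term in (14) is at least

$$\tfrac12|A_b\hat b-A_{b'}\hat b'|^2\ge\tfrac12T_b(x_i)^2\sin^2\angle(b,b').$$

The number of other indices is at most $4\|\sum_i\hat a_i\hat a_i^\top\|$, which is $O(n/d)$ with high probability. Next,

$$L_bT_b=\langle L'(S)\,U\cdot\hat b\rangle-\frac{a\cdot\hat b}{|a|^2}\langle SL'(S)\rangle.$$

By Lemma 2, the first term is $\mathcal O(\varrho^k)$. The second is $\mathcal O(\varrho^{k-2}/d)$, which is negligible. Let $\mathrm{He}_{k-1}$ be the monic Hermite polynomial. The inner product of the first term with $\mathbb E[L^{(k)}(y,g)]\,\mathrm{He}_{k-1}(a\cdot\hat b)$ is

$$k!\,c_k\langle(U\cdot\hat b)^k\rangle\ge c\varrho^k.$$

So $\mathbb E_0T_b^2\ge c\varrho^{2k}$ and $\mathbb E_0T_b^4\le C\varrho^{4k}$. The Paley–Zygmund inequality gives $\mathbb E_0\min(1,T_b^2/\varrho^{2k})\ge c$. By Lemma 5, with high probability the sum of these bounded variables over $i$ is at least $cn/2$ for all $b\in\Sigma$. Removing $O(n/d)$ indices proves (14).

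Let $\mathcal E$ be the event (14). The process $|\zeta\cdot\hat b|-\sqrt{2/\pi}$ is centred. Its increments have $\psi_2$-norm at most $C\min_\pm|\hat b\pm\hat b'|\le C\sin\angle(b,b')$. On $\mathcal E$, apply (T) conditionally on the data and the $b_l$, with the Gaussian process $X/(\varrho^k\sqrt n)$. The conditional mean of $\max_lX(b_l)$ is nonnegative, so (13) yields (11).

**Step 4: transfer to the true law.** We use Lindeberg's replacement method, as Carmona and Hu (2006) do for free energies. Let

$$\mathcal D=\log\pi(W_1)-\log\pi(W_2\setminus W_1).$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. By (12), $\mathbb E_0\chi(\mathcal D/\Delta)\ge1-d^{-c}$.

On $W_2$ we have $\mu\le\bar\mu:=3K^2/\sqrt d$. Let $s_i=a_i\cdot u_\star$. By (8) and $\beta\le1$, for $A\subset W_2$ and $1\le j\le k$,

$$\Big|\partial_{s_i}^j\log\int_Ae^{\beta H}d\lambda\Big|\le C\beta\bar\mu^j.$$

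Consequently $|\partial_{s_i}^k\chi(\mathcal D/\Delta)|\le C\beta\bar\mu^k/\Delta\le C\bar\mu^k/D$.

Change the law of the observations from $\mathsf P_0$ to $\mathsf P_\star$ one at a time. Each change replaces the conditional density $\varphi$ of $s_i$ with $L\varphi$. By Lemma 4,

$$|\mathbb E_\star\chi(\mathcal D/\Delta)-\mathbb E_0\chi(\mathcal D/\Delta)|\le Cn\bar\mu^k/D\le CK^{2k}N/D\le d^{-c}$$

for small $\delta$. Thus, with high probability under the true law,

$$\pi(W_2\setminus W_1)\le e^{-K}\pi(W_1).\tag{15}$$

**Step 5: exit time.** Compose the function defining $W_r$ with a cutoff. This gives $f_1$ with values in $[0,1]$, equal to $1$ on $W_1$ and to $0$ outside $W_{3/2}$, such that $|\nabla f_1(z)|\le C\sqrt d/|z|$.

In case (b), the radius has the $\chi_d$ law and is independent of the direction. So (15) gives $\pi(|\nabla f_1|^2)\le Ce^{-K}\pi(W_1)$.

In case (a), let $r_0=d^{-C}\sqrt{v_t}$ with $C$ large. With high probability $H$ is $O(n)$-Lipschitz, so the density of $\pi$ varies by a factor of at most $2$ on $\{|z|\le2r_0\}$. The set $W_1$ fills at least half of this ball. Hence

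$$\int_{|z|\le r_0}|z|^{-2}d\pi\le Cr_0^{-2}2^{-d}\pi(W_1).$$

Using (15) on $\{|z|>r_0\}$, we get $\pi(|\nabla f_1|^2)\le d^Cv_t^{-1}e^{-K}\pi(W_1)$.

Let $P_\tau$ be the Langevin semigroup killed on leaving $W_2$. The origin is polar, so $f_1$ belongs to its form domain. The spectral theorem and $e^{-x}\ge1-x$ give

$$\pi(W_1)-\tau\,\pi(|\nabla f_1|^2)\le\pi(f_1P_\tau f_1)\le\int_{W_1}P_\tau\mathbf 1\,d\pi+\pi(W_2\setminus W_1).$$

The probability of leaving $W_2$ by time $\tau$ is therefore at most $e^{-K}(1+\tau d^C/v_t)$ in case (a), and $e^{-K}(1+C\tau)$ in case (b). Any $c<\delta$ gives the stated bounds. ∎

### A.7 Proof of Proposition 3

The Langevin noise hides the influence of any single observation. We use this to compare the queries with the training law.

Let $\mathbb P$ be the joint law of $\theta^\star\sim\lambda$, the data, the exact run and the radii $r$. Fix $i$, and define two modified runs:

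- Under $\mathbb P^{-}$, the contribution of $x_i$ to the drift is deleted.
- Under $\mathbb P^{\rm cl}$, it is clipped to norm $1$ at level $t_1$, and to norm $C\sqrt d$ at level $t_0$.

Changing the drift of one step by a vector $u$ gives a likelihood ratio with second moment $e^{h|u|^2/2}$. Hence

$$\mathbb E^{-}\big[(d\mathbb P^{\rm cl}/d\mathbb P^{-})^2\big]\le\exp\big(\tfrac12(hJ+C^2dh_0J_0)\big)\le2.\tag{16}$$

Let $\mathcal A_i$ be the event that, at some step, the exact contribution of $x_i$ exceeds the clipping threshold or differs from its network estimate by more than $1/n$. The exact and clipped runs agree until $\mathcal A_i$ occurs. By (16),

$$\mathbb P(\mathcal A_i)=\mathbb P^{\rm cl}(\mathcal A_i)\le\sqrt{2\,\mathbb P^{-}(\mathcal A_i)}.$$

Under $\mathbb P^{-}$, the law of $x_i$ given everything else is at most $C\mathsf P_0$. By (7) and $\beta\sigma^2\le1$, its contribution at level $t_1$ is $\mathcal O(\beta\sigma\varrho^{k-1})=\mathcal O(d^{-c})$. At level $t_0$ it is $O(|a_i|)$. So the thresholds are exceeded with probability smaller than any power of $1/d$.

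Since $u_\star$ is uniform, each iterate has a rotation-invariant law. Its direction is therefore uniform and independent of its norm. At level $t_1$, the Gaussian increment gives that norm a density bounded by $d^C$. Outside an event of probability $e^{-cd}$, we also have $|z_j|\ge\sqrt h$ and $r\in[\sqrt d/2,2\sqrt d]$, so that $\sigma_{t'}\in[d^{-C},1]$.

Off that event, the law of the query $(z',x_i,\sigma_{t'})$ is at most $d^C\,\lambda\otimes\mathsf P_0\otimes\mathrm{Leb}_{[0,1]}$. At level $t_0$, the law of the query is at most $C\lambda\otimes\mathsf P_0$. The training law at each level is at least $c\,\lambda\otimes\mathsf P_0$, because $L\ge c$.

By (5), Markov's inequality and a union bound over the steps,

$$\mathbb P^{-}(\mathcal A_i)\le d^{C}\epsilon_{\rm DSM}^2+n^{-4}.$$

If $\epsilon_{\rm DSM}$ is a sufficiently small inverse power of $d$, then $\mathbb P(\bigcup_i\mathcal A_i)\le2/n$.

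Finally, consider the run that uses the network but has its total drift error clipped to norm $1$. Its Kullback–Leibler divergence from $\mathbb P$ is at most $(hJ+h_0J_0)/4=o(1)$. By Pinsker's inequality, $\bigcup_i\mathcal A_i$ has probability $o(1)$ under this run as well. Outside that event it coincides with the unclipped network run. The joint laws of data and output for the network run and the exact run are therefore within $o(1)$ in total variation. Theorem 1 concludes the proof. ∎
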